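\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The exact reachable set of a viscous Burgers' equation\\
with two scalar controls and an uncontrolled wall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equation $y_t+yy_x-y_{xx}=u(t)$ on $(0,1)$, with $y(t,0)=v(t)$ and
$y(t,1)=0$. Marbach proved that the two scalar controls $u$ and $v$ can drive any
$L^2$ state to zero in any positive time. We determine all the states that can be
reached, when $(u,v)$ ranges over $L^2\times H^{1/4}$, over $L^2\times H^1$, or over
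$C^\infty\times C^\infty$. In each case the answer depends neither on the time nor
on the initial state. A target is reachable if and only if it vanishes at $x=1$ and
its Cole--Hopf transform belongs to an explicit space of holomorphic functions on
the square with diagonal $[0,1]$. No smallness is assumed. The proof uses an
accelerated frame in which the uncontrolled wall moves as a fluid particle.
\end{abstract}

\section{Introduction}

\subsection{The system and the main result}

Given $T>0$, we consider the control system
\begin{equation}\label{B}
\left\{
\begin{array}{rll}
y_t+yy_x-y_{xx}&=u(t)&\quad\text{in }(0,T)\times(0,1),\\
y(t,0)&=v(t)&\quad\text{in }(0,T),\\
y(t,1)&=0&\quad\text{in }(0,T),\\
y(0,x)&=y_0(x)&\quad\text{in }(0,1).
\end{array}\right.
\end{equation}
States and controls are real. For $y_0\in L^2(0,1)$, $u\in L^2(0,T)$ and
$v\in H^{1/4}(0,T)$, there is a unique solution in
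$X=L^2(0,T;H^1(0,1))\cap C([0,T];L^2(0,1))$. The main theorem of Marbach~\cite{M14}
says that, for all $T$ and $y_0$, some $(u,v)\in L^\infty\times H^{1/4}$ gives
$y(T)=0$. Our aim is to find every possible value of $y(T)$.

The answer is a condition on the \emph{Cole--Hopf transform} of the target $y_T$,
\[
Z_T(x)=\exp\Big(\frac12\int_x^1y_T(s)\,ds\Big),\qquad 0\le x\le1 .
\]
To state it, put
\[
\zeta_1=e^{i\pi/4}z,\quad \zeta_2=e^{-i\pi/4}z,\quad
\zeta_3=e^{i\pi/4}(1-z),\quad \zeta_4=e^{-i\pi/4}(1-z),
\]
and $\Pi_j=\{z\in\C:\operatorname{Re}\zeta_j>0\}$. The intersection of these four
half-planes is the open square $D$ with diagonal $(0,1)$. For $\sigma\ge0$, the
Hardy--Sobolev space $E^\sigma(\Pi_j)$ consists of the functions
\begin{equation}\label{PW}
F(z)=\int_0^\infty e^{-k\zeta_j(z)}\phi(k)\,dk,\qquad (1+k)^\sigma\phi\in L^2(0,\infty).
\end{equation}
We let $E^\infty(\Pi_j)$ be the intersection over all $\sigma$. After restriction to
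$D$, we define
\[
E^{\sigma,\rho}=E^\sigma(\Pi_1)+E^\sigma(\Pi_2)+E^\rho(\Pi_3)+E^\rho(\Pi_4).
\]
We pair three classes of controls with three spaces of holomorphic functions:
\[
\begin{array}{ll}
\UU_1=L^2(0,T)\times H^{1/4}(0,T),&\HH_1=E^{1,5/2},\\[2pt]
\UU_2=L^2(0,T)\times H^1(0,T),&\HH_2=\{Z\text{ holomorphic in }D:\ Z'''\in L^2(D)\},\\[2pt]
\UU_3=C^\infty[0,T]\times C^\infty[0,T],&\HH_3=\{Z\text{ holomorphic in }D:\ Z\in C^\infty(\overline D)\}.
\end{array}
\]
We shall see that $\HH_3\subset\HH_2\subset\HH_1$. By~\eqref{PW}, elements of $\HH_1$
are continuous on $[0,1]$ and $C^1$ on $(0,1]$. So $y_T(1)$ is well defined whenever
$Z_T$ extends to an element of $\HH_1$.

\begin{theorem}\label{main}
Let $T>0$, $y_0,y_T\in L^2(0,1)$ and $n\in\{1,2,3\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is $(u,v)\in\UU_n$ for which the solution of~\eqref{B} satisfies
$y(T)=y_T$.
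\item[(b)] The function $Z_T$ extends to an element of $\HH_n$, and $y_T(1)=0$.
\end{enumerate}
When they hold, the controls in (a) can be chosen $C^\infty$ on $[0,T)$.
\end{theorem}

The class $\UU_1$ is the one in which the system is posed in~\cite{M14}. The choice
$y_T=0$ and $n=3$ recovers the theorem of~\cite{M14}, with smooth controls. Since (b)
is necessary, the set of targets cannot be enlarged in any of the three classes.

The criterion is easy to apply. It also shows that a reachable state need not itself
be holomorphic in $D$.

\begin{corollary}\label{examples}
Let $T>0$ and $y_0\in L^2(0,1)$.
\begin{enumerate}
\item[(i)] Every $y_T\in\HH_3$ that is real on $[0,1]$ and vanishes at $1$ is reachable
with controls in $\UU_3$. This includes all real polynomials vanishing at $1$.
\item[(ii)] Let $R(x)=(x-\frac12)^2+\delta^2$ with $0<\delta<\frac12$, and let $c\in\R$.
In each class $\UU_n$, the state
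\[
y_T(x)=-c\Big(\frac{R'(x)}{R(x)}-\frac{R'(1)}{R(1)}\Big)
\]
is reachable if and only if $c\in\{0,2,4,\dots\}$. In particular, the reachable set is
neither convex nor symmetric.
\end{enumerate}
\end{corollary}

\subsection{The role of the uncontrolled wall}

System~\eqref{B} was proposed in~\cite{M14} as a model for the Navier--Stokes equations
with an uncontrolled no-slip wall. The force $u$ stands for the pressure, and fast
motions create a boundary layer at $x=1$. The dissipation argument of~\cite{M14} was
later used for the Navier slip condition in~\cite{CMS}. Small-time global
controllability with no-slip walls is the subject of the recent preprint~\cite{LLWZ}.

In the model, we can say exactly what is lost by leaving the wall uncontrolled. Among
the states vanishing at $x=1$, nothing is lost.

\begin{corollary}\label{third}
Let $n\in\{1,2,3\}$. Replace the third line of~\eqref{B} by $y(t,1)=h(t)$, where
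$h\in H^1(0,T)$, and $h\in C^\infty[0,T]$ if $n=3$. If $y\in X$ is a solution with
$(u,v)\in\UU_n$ and $h(T)=0$, then $y(T)$ is also reachable for~\eqref{B}, from any
$L^2$ state and in any positive time, with controls of the same class.
\end{corollary}

\subsection{Earlier works on Burgers' equation and on reachable states}

We begin with global results. Chapouly~\cite{Ch} obtained small-time global
controllability to trajectories using $u$ and both boundary values. Coron and
Xiang~\cite{CX} obtained small-time global stabilization with three controls.
Marbach~\cite{M14} removed the control at $x=1$ for the null target. Robin~\cite{Ro}
extended that theorem to the convection term $\gamma|y|^{\gamma-1}y_x$ with
$\gamma>3/2$. None of these papers describes the reachable set.

There are also obstructions. When $u=0$, small-time global null controllability fails
even with two boundary controls~\cite{GI}. With $u$ alone, local null controllability by
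small controls fails~\cite{M18,NT}.

For the linear heat equation on a segment, the square $D$ appeared in the work of Martin,
Rosier and Rouchon~\cite{MRR}. After the contributions~\cite{DE,HKT,KNT,Or}, Hartmann and
Orsoni~\cite{HO} proved that two $L^2$ Dirichlet controls reach exactly the Bergman space
of $D$. More regular inputs are considered in~\cite{KNT}.

For nonlinear parabolic equations, the closest works we know are those of Laurent and
Rosier~\cite{LR}, Ervedoza, Le Balc'h and Tucsnak~\cite{ELT}, and Ervedoza and
Tendani-Soler~\cite{ET}. They reach small holomorphic targets from small initial data by
boundary controls. Burgers' equation is covered by~\cite{LR}, for targets holomorphic in
a large disc. Theorem~\ref{main} concerns a different choice of controls. It gives a
necessary and sufficient condition for data and targets of any size, and the target may
fail to be analytic at the uncontrolled endpoint.

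\subsection{Strategy for reaching a prescribed state}

We reach an admissible target in three stages.

\medskip
\textbf{Transport stage.} A short impulse of $u$ sets the fluid in fast motion. A chosen
profile enters through $x=0$, and a second impulse stops the motion. The boundary layer
left at $x=1$ is then allowed to dissipate. This is the scheme of~\cite{M14}, which we
carry out for an arbitrary profile with an explicit solution (Section~\ref{s.transport}).

\textbf{Parabolic stage.} A linear null controllability theorem places the state exactly
on a prescribed smooth trajectory (Section~\ref{s.parabolic}).

\textbf{Terminal stage.} We follow a trajectory built backwards from $y_T$
(Section~\ref{s.frame}). In a frame with acceleration $-u$, the force disappears, and the
condition $y(t,1)=0$ says that the wall moves with the fluid. So we first extend $Z_T$ to
a solution of the heat equation on a domain that widens in the past. We then follow the
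fluid particle that ends at $x=1$, and read $u$ from its acceleration.

\medskip
The terminal stage is the main new step, and the same frame yields the necessity of (b).
Sections~\ref{s.spaces} and~\ref{s.heat} contain the linear analysis needed for both
directions. They draw on known ideas. Paley--Wiener representations are used for the heat
equation in~\cite{Or}, separation of singularities through the $\bar\partial$ equation
in~\cite{HO}, and complex rotations of the space variable in~\cite{SW}. The accelerated
frame and the Appell transformation~\cite{Wi} are classical symmetries.

\subsection{A Cole--Hopf lemma for the controlled equation}

On a rectangle $Q=J\times I$, with $J$ a time interval, we define $X$ as above and put
$Y=L^2(J;H^2(I))\cap H^1(J;L^2(I))$. We use the following standard facts;
see~\cite[Chapter~4]{LM}, \cite{LSU} and~\cite[Section~1]{M14}.
\begin{enumerate}
\item[(P1)] For bounded $Q$, we have $X\subset L^4(Q)\cap L^2(J;L^\infty)$ and
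$Y\subset C(\overline J;H^1)$. Hence $Y$ is stable under composition with smooth
functions. For $x_0\in\overline I$, the trace $\psi\mapsto\psi_x(\cdot,x_0)$ is bounded
from $Y$ to $H^{1/4}(J)$.
\item[(P2)] The solution of~\eqref{B} depends continuously on
$(y_0,u,v)\in L^2\times L^2\times H^{1/4}$. (Subtract the solution of the heat equation
with boundary value $v$, then use the energy estimate.) Solutions are ordered whenever
their initial data, forces and boundary values are ordered. Concatenation in time
preserves $L^2\times H^{1/4}$.
\item[(P3)] If $u$ and both boundary values are smooth on $[0,T]$, then $y$ is smooth on
$(0,T]\times[0,1]$.
\end{enumerate}

The next lemma is the Cole--Hopf transformation with a force, without boundary conditions.

\begin{lemma}\label{CH}
Let $Q=J\times(0,1)$ with $J$ bounded, and let $u\in L^2(J)$. A function $y\in X$ solves
$y_t+yy_x-y_{xx}=u$ if and only if $y=-2Z_x/Z$, where $Z\in Y$ is positive on
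$\overline Q$ and solves
\begin{equation}\label{Z}
Z_t=Z_{xx}+\tfrac12u(t)(1-x)Z .
\end{equation}
For any such $Z$, the function $-2Z_x/Z$ belongs to $X$ and has boundary values in
$H^{1/4}(J)$. If $y$ and $u$ are smooth, so is $Z$.
\end{lemma}

\begin{proof}
Burgers' equation is the compatibility condition for the system
\[
\psi_x=y,\qquad \psi_t=y_x-\tfrac12y^2-(1-x)u .
\]
Both right-hand sides are in $L^2(Q)$, so there is a solution $\psi\in Y$. Then
$Z=e^{-\psi/2}$ solves~\eqref{Z}. Conversely, given $Z$, the function $\psi=-2\log Z$ is
in $Y$ and satisfies this system with $y=\psi_x$. The remaining assertions follow from
(P1) and the formulas for $\psi$.
\end{proof}

\section{Analysis of the spaces of targets}\label{s.spaces}

Let $L_j=\partial\Pi_j$. By the Paley--Wiener theorem, $E^\sigma(\Pi_j)$ is the set of
functions in the Hardy space of $\Pi_j$ whose boundary values lie in $H^\sigma(L_j)$.
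The Cauchy integral
\[
\mathcal C_jg(z)=\frac1{2\pi i}\int_{L_j}\frac{g(\zeta)}{\zeta-z}\,d\zeta
\]
maps $H^\sigma(L_j)$ into $E^\sigma(\Pi_j)$ and reproduces the elements of that space.

\subsection{Separation of the four sides}

The following lemma is a Sobolev version of the decomposition of Hartmann and
Orsoni~\cite{HO}. We include a proof because we also need the smooth case.

\begin{lemma}\label{split}
We have $\HH_2=E^{5/2,5/2}$ and $\HH_3=E^{\infty,\infty}$.
\end{lemma}

\begin{proof}
Let $m=3$ or $m=\infty$. By Poincar\'e's and Sobolev's inequalities, the space $\HH_2$,
respectively $\HH_3$, consists of the holomorphic functions with all derivatives of
order at most $m$ in $L^2(D)$. If $F\in E^{m-1/2}(\Pi_j)$, then $F$ is bounded, and
Plancherel's formula gives
\[
\|F^{(l)}\|^2_{L^2(\Pi_j)}=\pi\int_0^\infty k^{2l-1}|\phi(k)|^2dk<\infty
\]
for every integer $l$ with $1\le l\le m$. This proves one inclusion.

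For the other, use the orthonormal coordinates $p=\operatorname{Re}\zeta_1$ and
$q=\operatorname{Re}\zeta_2$. With $d=1/\sqrt2$, we have $D=(0,d)^2$,
$\Pi_3=\{p<d\}$ and $\Pi_4=\{q<d\}$. Take an extension operator from $(0,d)$ to $\R$
that is bounded on every $H^l$, $l\ge0$, and produces functions supported in a fixed
compact set~\cite{Se}. Applied in one variable, it defines operators $\mathcal E_p$ and
$\mathcal E_q$ that preserve Sobolev regularity of integer order in two variables.

Let $f\in H^m(D)$ be holomorphic. Put $\tilde f=\mathcal E_p\mathcal E_qf$ and
$g=\bar\partial\tilde f$. Then $g\in H^{m-1}(\C)$ has compact support and vanishes on
$D$. The function $g^*=\mathcal E_q(g|_{0<q<d})$ vanishes on the strip $0<p<d$, and
$g-g^*$ vanishes on the strip $0<q<d$. Therefore
\[
g_1=g^*1_{p<0},\quad g_3=g^*1_{p>d},\quad g_2=(g-g^*)1_{q<0},\quad g_4=(g-g^*)1_{q>d}
\]
are compactly supported elements of $H^{m-1}(\C)$. Their sum is $g$, and $g_j$ vanishes
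on $\Pi_j$.

Set $F_j=g_j*\frac1{\pi z}$, so that $\tilde f=\sum_jF_j$. Since
$\bar\partial F_j=g_j$, we have $F_j\in H^m_{\rm loc}(\C)$. Moreover, $F_j$ is
holomorphic in $\Pi_j$ and near infinity, where it is $O(1/|z|)$. By the trace theorem,
its restrictions to the lines parallel to $L_j$ are bounded in $H^{m-1/2}$ (in every
$H^s$ if $m=\infty$). Hence $F_j\in E^{m-1/2}(\Pi_j)$.
\end{proof}

From now on we write $\HH_n=E^{\sigma,\rho}$, where $(\sigma,\rho)$ equals
$(1,\frac52)$, $(\frac52,\frac52)$ or $(\infty,\infty)$ for $n=1,2,3$.

\subsection{Multiplication by entire functions}

\begin{lemma}\label{module}
Each $\HH_n$ contains all functions holomorphic near $\overline D$ and is stable under
multiplication by entire functions.
\end{lemma}

\begin{proof}
The first assertion follows from $\HH_3\subset\HH_n$. Let $h$ be entire and let
$F\in E^s(\Pi_j)$. Choose $\chi\in C_c^\infty(L_j)$ equal to $1$ near
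$L_j\cap\overline D$. For $z\in\Pi_j$,
\begin{multline*}
h(z)F(z)=\mathcal C_j(\chi hF)(z)+h(z)\,\mathcal C_j((1-\chi)F)(z)\\
+\frac1{2\pi i}\int_{L_j}\frac{h(z)-h(\zeta)}{\zeta-z}\chi(\zeta)F(\zeta)\,d\zeta .
\end{multline*}
The first term belongs to $E^s(\Pi_j)$. The other two are holomorphic near $\overline D$.
\end{proof}

\section{Final values of the heat equation on slanted domains}\label{s.heat}

The position of the wall in the accelerated frame will depend on the control. We
therefore need a notion of regularity that does not refer to a particular boundary curve.

\subsection{Three types of solutions}

In this section the final time is $0$. Let $\tau>0$, and let
$\alpha,\beta\in C^1[-\tau,0]$ satisfy $\alpha<\frac12<\beta$, $\alpha(0)=0$ and
$\beta(0)=1$. Put
\[
\Omega=\{(t,\xi):-\tau<t<0,\ \alpha(t)<\xi<\beta(t)\},\qquad
\Omega^+=\Omega\cap\{\xi>\tfrac12\}.
\]
A real or complex function $W$ is \emph{admissible} if it solves $W_t=W_{\xi\xi}$ in
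$\Omega$, is continuous on $\overline\Omega$, and has $W_\xi,W_{\xi\xi}\in L^2(\Omega)$.
It has \emph{property} (R) on $\Omega'\in\{\Omega^+,\Omega\}$ if $W_\xi$ extends
continuously to $\overline{\Omega'}$ and
\[
|W_{\xi\xi}(t,\xi)|+|W_{\xi\xi\xi}(t,\xi)|\le N(t)\quad\text{on }\Omega',
\qquad\text{for some }N\in L^2(-\tau,0).
\]
An admissible function is of \emph{type 1} if it has (R) on $\Omega^+$, of
\emph{type 2} if it has (R) on $\Omega$, and of \emph{type 3} if it is smooth on
$\overline\Omega$. Each type is preserved by taking real parts and by restriction to a
smaller domain of the same form.

For $\lambda\in\{-2,0,2\}$ and $\tau<\frac12$, let $\Omega_\lambda$ be the domain given
by $|\xi-\frac12|<\frac12(1+\lambda t)$. Thus $\Omega_0$ is a rectangle, $\Omega_2$ is
given by $|t|<\xi<1-|t|$, and $\Omega_{-2}$ by $-|t|<\xi<1+|t|$.

We shall use the kernel
\[
K_\xi(t)=\frac{\xi}{2\sqrt\pi}\,t^{-3/2}e^{-\xi^2/4t}\,1_{t>0},\qquad
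\widehat{K_\xi}(\nu)=e^{-\xi\sqrt{i\nu}},
\]
where the square root has nonnegative real part. The convolution $K_\xi*g$ in time
solves the heat equation for $\xi>0$, with boundary value $g$. We have
$K_\xi(t)=\xi^{-2}K_1(t/\xi^2)$ and $0\le K_1(t)\le C(1+|t|)^{-3/2}$. The
Hardy--Littlewood maximal theorem~\cite[Chapter~III, \S2]{St} therefore gives
\begin{equation}\label{max}
\Big\|\sup_{\xi>0}|K_\xi*g|\Big\|_{L^2(\R)}\le C\|g\|_{L^2(\R)} .
\end{equation}

\subsection{The rectangle}

\begin{lemma}\label{rect}
The final values $W(0,\cdot)$ of the functions of type $n$ in $\Omega_0$ are exactly the
restrictions to $[0,1]$ of the elements of $\HH_n$.
\end{lemma}

\begin{proof}
\textbf{From a holomorphic function to a solution.} Let $F\in E^s(\Pi_j)$ be given
by~\eqref{PW}, with $s\ge1$. Define
\begin{equation}\label{elem}
P(t,\xi)=\int_0^\infty e^{-k\zeta_j(\xi)\pm ik^2t}\phi(k)\,dk,
\end{equation}
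with the sign $+$ for $j=1,3$ and $-$ for $j=2,4$. By conjugation and the reflection
$\xi\mapsto1-\xi$, it suffices to study $j=1$.

The function $P$ is a smooth solution of the heat equation for $\xi>0$. Since
$\phi\in L^1$, it is continuous for $\xi\ge0$, and $P(0,\cdot)=F$. The substitution
$\nu=k^2$ and Plancherel's formula give, for $l\ge1$,
\begin{equation}\label{planch}
\int_\R|\partial_\xi^lP(t,\xi)|^2dt
=\pi\int_0^\infty k^{2l-1}e^{-\sqrt2k\xi}|\phi(k)|^2dk .
\end{equation}
Integrating in $\xi$ for $l=1,2$, we see that $P$ is admissible. Its norm in
$Y(\Omega_0)$ is at most $C\|(1+k)\phi\|_{L^2}$.

If $s\ge\frac52$, then $k\phi\in L^1$, so $P_\xi$ is continuous for $\xi\ge0$. For
$l=2,3$, the right-hand side of~\eqref{planch} is finite at $\xi=0$. Comparing Fourier
transforms, we obtain $\partial_\xi^lP(\cdot,\xi)=K_\xi*g_l$ for some $g_l\in L^2(\R)$.
By~\eqref{max}, $P$ has (R) on $\Omega_0$. If $s=\infty$, then $P$ is smooth for
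$\xi\ge0$.

The terms with $j=1,2$ are always smooth on $\overline{\Omega_0^+}$. So the sum of the
four functions~\eqref{elem} attached to an element of $\HH_n$ is of type $n$.

\medskip
\textbf{From a solution to a holomorphic function.} Let $W$ be of type $n$. Then
$W\in Y(\Omega_0)$, so $g_0=W_\xi(\cdot,0)$ and $g_1=W_\xi(\cdot,1)$ belong to
$H^{1/4}(-\tau,0)$. Where (R) holds, the identity $\partial_tW_\xi=W_{\xi\xi\xi}$ shows
that $W_\xi(\cdot,\xi)$ is bounded in $H^1(-\tau,0)$, uniformly in $\xi$. The
corresponding trace is then in $H^1$. In type 3 both traces are smooth. In all cases,
\[
g_0\in H^{\sigma/2-1/4},\qquad g_1\in H^{\rho/2-1/4}.
\]
Extend $g_0$ and $g_1$ to $\R$ with the same regularity, compact support and zero
integral. With $\mu=\sqrt{i\nu}$, define
\[
P(t,\xi)=\frac1{2\pi}\int_\R e^{i\nu t}\,
\frac{\hat g_1(\nu)\cosh(\mu\xi)-\hat g_0(\nu)\cosh(\mu(1-\xi))}{\mu\sinh\mu}\,d\nu .
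\]
Since $\hat g_0$ and $\hat g_1$ are smooth and vanish at $0$, the part $|\nu|\le1$ is an
entire function of $(t,\xi)$. For $|\nu|>1$ the fraction equals
\[
\frac{(e^{-\mu}\hat g_1-\hat g_0)\,e^{-\mu\xi}+(\hat g_1-e^{-\mu}\hat g_0)\,e^{-\mu(1-\xi)}}
{\mu(1-e^{-2\mu})}.
\]
Substituting $\nu=\pm k^2$ turns this part into four integrals of the
form~\eqref{elem}. Their densities are supported in $k\ge1$ and satisfy
\[
|\phi_{1,2}(k)|\le C\big(|\hat g_0(\pm k^2)|+e^{-k/\sqrt2}\big),\qquad
|\phi_{3,4}(k)|\le C\big(|\hat g_1(\pm k^2)|+e^{-k/\sqrt2}\big).
\]
Because
\[
\int_1^\infty k^{2s}|\hat g(\pm k^2)|^2dk=\frac12\int_1^\infty\nu^{s-1/2}|\hat g(\pm\nu)|^2d\nu,
\]
we get $P(0,\cdot)\in E^{\sigma,\rho}=\HH_n$.

By the first part of the proof, the truncations $|\nu|\le\Lambda$ converge to $P$ in
$Y(\Omega_0)$. Hence $P$ has Neumann traces $g_0$ and $g_1$, and $W-P$ solves the heat
equation with zero Neumann data. At time $0$ it is a cosine series with coefficients
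$O(e^{-l^2\pi^2\tau})$, so it is entire. Lemma~\ref{module} gives $W(0,\cdot)\in\HH_n$.
\end{proof}

\subsection{Tilting the sides}

\begin{proposition}\label{slant}
If $W$ is of type $n$ in $\Omega_2$, then $W(0,\cdot)\in\HH_n$. Conversely, each element
of $\HH_n$ is the final value of a function of type $n$ in $\Omega_{-2}$.
\end{proposition}

\begin{proof}
Consider the Appell transformation
\[
(AW)(t,\xi)=\frac1{\sqrt{1-2t}}\exp\Big(\frac{(\xi-\frac12)^2}{2(1-2t)}\Big)\,
W\Big(\frac t{1-2t},\ \frac12+\frac{\xi-\frac12}{1-2t}\Big).
\]
Differentiation shows that it preserves the heat equation. It takes functions on
$\Omega_\lambda$ to functions on $\Omega_{\lambda-2}$. The change of variables is a smooth
diffeomorphism that is affine in $\xi$ and preserves the line $\xi=\frac12$. Its time
component depends only on $t$. Hence $A$ preserves each type. At $t=0$, it multiplies by
the entire function $e^{(\xi-1/2)^2/2}$, which has no zeros. By Lemma~\ref{module}, this
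multiplication is a bijection of $\HH_n$. Both statements now follow from
Lemma~\ref{rect}, with $\lambda=2$ for the first and $\lambda=0$ for the second.
\end{proof}

\section{Terminal stage and motion of the wall}\label{s.frame}

\subsection{The accelerated frame}

Translate time so that the final time is $0$. Let $a\in H^2(-\tau,0)$ satisfy
$a(0)=a'(0)=0$, and put $u=-a''$. We relate a function $Z$ on $(-\tau,0)\times(0,1)$ to a
function $W$ on the strip $a(t)<\xi<1+a(t)$ by
\begin{equation}\label{frame}
W(t,x+a(t))=Z(t,x)\exp\Big(\frac12a'(t)(1-x)-\frac14\int_0^ta'(s)^2ds\Big).
\end{equation}
If $V(t,x)$ denotes the right-hand side, equation~\eqref{Z} is equivalent to
$V_t=V_{xx}+a'V_x$. Thus $Z$ is a solution of~\eqref{Z} in $Y$ if and only if $W$ is
admissible on the strip. Moreover $W(0,\cdot)=Z(0,\cdot)$. When these functions are
positive, $w=-2W_\xi/W$ and $y=-2Z_x/Z$ satisfy
\begin{equation}\label{velocity}
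w_t+ww_\xi=w_{\xi\xi},\qquad w(t,x+a(t))=y(t,x)+a'(t).
\end{equation}
In particular, the condition $y(t,1)=0$ becomes the differential equation
\begin{equation}\label{particle}
a'(t)=w(t,1+a(t)).
\end{equation}

\subsection{The necessary condition}

We first need a bound on $y_{xx}$ that is uniform in space up to the boundary.

\begin{lemma}\label{reg}
Let $y\in X$ solve $y_t+yy_x-y_{xx}=u$ on $(0,T)\times(0,1)$, with $u\in L^2(0,T)$. If
$y(\cdot,0)\in H^1(0,T)$, then on $(T/2,T)\times(0,\frac23)$ we have $y\in Y$ and
$y_{xx}\in L^2_tL^\infty_x$. If $y(\cdot,1)\in H^1(0,T)$, the same holds on
$(T/2,T)\times(\frac13,1)$.
\end{lemma}

\begin{proof}
The symmetry $(y,u)\mapsto(-y(t,1-x),-u)$ reduces the second statement to the first. Put
$v=y(\cdot,0)$. Let $\chi$ be smooth on $[0,T]\times[0,1]$ and vanish near $t=0$ and near
$x=1$. Then $q=\chi(y-v)$ has zero initial and boundary values, and
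\[
q_t-q_{xx}=f:=\chi(u-v'-yy_x)+(\chi_t-\chi_{xx})(y-v)-2\chi_xy_x .
\]

\textbf{First gain of regularity.} Since $\chi yy_x=yq_x-\chi_xy(y-v)$ and $y\in L^4$, the
function $f_1=q_t-q_{xx}+yq_x$ is in $L^2$. Regard this as a linear equation for $q$,
with drift $y\in L^2_tL^\infty_x$. Testing its Galerkin approximations with $-q_{xx}$
gives
\[
\frac d{dt}\|q_x\|_{L^2}^2+\|q_{xx}\|_{L^2}^2\le
2\|y\|_{L^\infty}^2\|q_x\|_{L^2}^2+2\|f_1\|_{L^2}^2 .
\]
So it has a solution in $Y$. The $L^2$ energy estimate gives uniqueness in $X$, whence
$q\in Y$. As $\chi$ is arbitrary, $y\in Y$ on $(\delta,T)\times(0,1-\delta)$ for every
small $\delta>0$.

\textbf{The uniform bound.} Extend $q$ and $f$ by zero for $x>1$. On the support of
$\chi$ we now have $y\in L^\infty_tH^1_x$ and $y_x\in L^2_tH^1_x$. Hence
$f\in L^2(0,T;H^1(0,\infty))$. Put $f_0=f(\cdot,0)\in L^2(0,T)$, extended by zero, and
$m(t)=\int_0^tf_0$. Take $\kappa\in C_c^\infty[0,\infty)$ equal to $1$ near $0$, and write
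\[
q=m(t)\kappa(x)-(K_x*m)(t)+\tilde q .
\]
Then $\tilde q$ has zero initial and boundary values, and
\[
\tilde q_t-\tilde q_{xx}=f-f_0\kappa+m\kappa''\in L^2(0,T;H^1_0(0,\infty)).
\]
Odd reflection and the heat estimate on $\R$ give $\tilde q\in L^2_tH^3_x$, so
$\tilde q_{xx}\in L^2_tL^\infty_x$. Finally, $\partial_x^2(K_x*m)=K_x*f_0$ belongs to
$L^2_tL^\infty_x$ by~\eqref{max}. It remains to choose $\chi=1$ on
$[T/2,T]\times[0,\frac23]$.
\end{proof}

\begin{proposition}\label{necessary}
Let $y\in X$ satisfy the first two lines of~\eqref{B}, with $(u,v)\in\UU_n$. Assume that
$h=y(\cdot,1)$ belongs to $H^1(0,T)$, and to $C^\infty[0,T]$ if $n=3$. Then the Cole--Hopf
transform of $y(T)$ belongs to $\HH_n$, and $y(T,1)=h(T)$.
\end{proposition}

\begin{proof}
By Lemma~\ref{reg}, $y$ is continuous near $(T,1)$, so $y(T,1)=h(T)$. Move the final time
to $0$, and define $a$ by $a''=-u$ and $a(0)=a'(0)=0$. Choose
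$\tau<\min(\frac16,\frac T2)$ so small that $|a(t)|\le|t|$ on $[-\tau,0]$.
Lemma~\ref{CH} and~\eqref{frame} give an admissible $W$ on the strip
$a(t)<\xi<1+a(t)$. Its final value is a positive multiple of the transform of the final
state.

At corresponding points, we have
\begin{gather*}
W_\xi=-\tfrac12wW,\qquad W_{\xi\xi}=(\tfrac14w^2-\tfrac12y_x)W,\\
W_{\xi\xi\xi}=(-\tfrac12y_{xx}+\tfrac34wy_x-\tfrac18w^3)W .
\end{gather*}
Since $\xi>\frac12$ implies $x>\frac13$, Lemma~\ref{reg} at $x=1$ shows that $W$ is of
type 1. If $n=2$, the lemma applies at both ends and $W$ is of type 2. If $n=3$, then $W$
is of type 3 by (P3). The strip contains $\Omega_2$, so Proposition~\ref{slant} gives the
conclusion.
\end{proof}

\subsection{A trajectory ending at the target}

\begin{proposition}\label{terminal}
Assume condition (b) of Theorem~\ref{main}. For some $\tau>0$ there is a solution
$\bar y\in X$ of the first three lines of~\eqref{B} on $(-\tau,0)$, with controls
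$(\bar u,\bar v)$ of class $\UU_n$ on that interval, such that $\bar y(0)=y_T$. The
functions $\bar y,\bar u,\bar v$ are smooth for $-\tau<t<0$, up to $x=0$ and $x=1$.
\end{proposition}

\begin{proof}
\textbf{The surrounding flow.} Proposition~\ref{slant} provides $W$ of type $n$ in
$\Omega_{-2}$ with $W(0,\cdot)=Z_T$. Taking the real part, we may assume $W$ real. Since
$Z_T>0$ on $[0,1]$, we can decrease $\tau$ so that $\tau<\frac14$ and $W>0$ on
$\overline{\Omega_{-2}}$. The velocity $w=-2W_\xi/W$ is continuous on
$\overline{\Omega_{-2}^+}$, and $w(0,1)=y_T(1)=0$. Decreasing $\tau$ again, we have
\[
|w(t,1+b)|\le\tfrac12\qquad\text{for }-\tau\le t\le0,\ |b|\le|t| .
\]

\textbf{The path of the wall.} Extend $(t,b)\mapsto w(t,1+b)$ continuously to all
$b\in\R$, by replacing $b$ with its projection on $[-|t|,|t|]$. Peano's theorem gives a
solution $a\in C^1[-\tau,0]$ of the extended equation~\eqref{particle} with $a(0)=0$. It
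satisfies $|a(t)|\le|t|/2$, so it solves~\eqref{particle} itself, and $a'(0)=0$.

For $-\tau<t<0$, the closed segment $a(t)\le\xi\le1+a(t)$ lies in the open set
$\Omega_{-2}$, where $w$ is smooth. Hence $a$ is smooth on $(-\tau,0)$.
By~\eqref{velocity} and~\eqref{particle},
\[
a''(t)=(w_t+ww_\xi)(t,1+a(t))=w_{\xi\xi}(t,1+a(t)).
\]
On the set where (R) holds, $W$ is bounded below and $W_\xi$ is bounded. There we have
\begin{equation}\label{wbound}
|w_\xi|+|w_{\xi\xi}|\le C(1+N(t)).
\end{equation}
Thus $\bar u=-a''\in L^2(-\tau,0)$.

\textbf{The solution and its boundary value.} Define $Z\in Y$ by~\eqref{frame}.
Lemma~\ref{CH} shows that
\[
\bar y(t,x)=w(t,x+a(t))-a'(t)
\]
belongs to $X$, solves Burgers' equation with force $\bar u$, and has
$\bar v=\bar y(\cdot,0)\in H^{1/4}(-\tau,0)$. It vanishes at $x=1$ by~\eqref{particle}.
Its final value is $-2Z_T'/Z_T=y_T$. It is smooth for $-\tau<t<0$, because $w$ and $a$
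are. This settles $n=1$.

If $n=2$, then $w$ is bounded and~\eqref{wbound} holds on all of $\Omega_{-2}$. Therefore
\[
\bar v'(t)=\big(w_{\xi\xi}+(a'-w)w_\xi\big)(t,a(t))+\bar u(t)
\]
belongs to $L^2(-\tau,0)$. If $n=3$, then $w$ is smooth on $\overline{\Omega_{-2}}$.
Equation~\eqref{particle} then shows that $a$, and hence $\bar u$ and $\bar v$, are smooth
on $[-\tau,0]$.
\end{proof}

\section{Transport stage and dissipation of the boundary layer}\label{s.transport}

It remains to join an arbitrary initial state to the trajectory just constructed. We
first do so approximately. In this section and the next, we use the distance $r=1-x$ to
the wall. Lemma~\ref{CH} then reads
\[
y=2Z_r/Z,\qquad Z_t=Z_{rr}+\tfrac12u(t)\,rZ,
\]
and the wall condition is $Z_r(t,0)=0$.

\subsection{Short impulses}

\begin{lemma}\label{kick}
Let $y^0\in L^\infty(0,1)$ and $c\in\R$. Let $y$ be the solution of~\eqref{B} on
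$(0,\eta)$ with initial state $y^0$ and controls $u=c/\eta$, $v=0$. Then
$y(\eta)\to y^0+c$ in $L^2(0,1)$ as $\eta\to0$.
\end{lemma}

\begin{proof}
Comparison with $\pm(\|y^0\|_\infty+|c|t/\eta)$ gives $|y|\le B:=\|y^0\|_\infty+|c|$.
Let $S_D$ be the Dirichlet heat semigroup, and write
\[
y(t)=S_D(t)y^0+\frac c\eta\int_0^tS_D(s)1\,ds+e(t).
\]
Then $e_t-e_{xx}=-(y^2/2)_x$, with zero initial and boundary values. The energy estimate
gives $\|e(\eta)\|_{L^2}^2\le\eta B^4/8$. The other two terms tend to $y^0$ and $c$, by
strong continuity of $S_D$.
\end{proof}

\subsection{Bringing in a prescribed profile}

\begin{lemma}\label{fast}
Let $y^0,y^1\in C^\infty[0,1]$ and $\varepsilon>0$. There are $\theta\in(0,\varepsilon)$
and controls in $L^2(0,\theta)\times H^{1/4}(0,\theta)$ such that the solution starting
from $y^0$ satisfies $\|y(\theta)-y^1\|_{L^2}<\varepsilon$.
\end{lemma}

\begin{proof}
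Let $Z^0(r)$ and $Z^1(r)$ be the Cole--Hopf transforms of $y^0$ and $y^1$. Choose $f$
smooth and positive on $[0,\infty)$, constant near infinity, with
\[
f(r)=Z^0(r),\qquad f(2+r)=Z^1(r)\qquad\text{for }0\le r\le1 .
\]
Put $f=0$ on $(-\infty,0)$. Let $G(t,\cdot)$ be the solution of the heat equation on
$\R$ with initial value $f$.

\medskip
\textbf{Fast motion.} For $M>0$, the solution of the heat equation on $\R$ with initial
value $e^{M|r|}f(|r|)$ is
\[
\Theta(t,r)=e^{M^2t}\big(e^{Mr}G(t,2Mt+r)+e^{-Mr}G(t,2Mt-r)\big).
\]
It is positive and even in $r$. Its initial value is locally Lipschitz, so $\Theta\in Y$
on $(0,1/M)\times(0,1)$. By Lemma~\ref{CH}, $2\Theta_r/\Theta$ solves~\eqref{B} with $u=0$
and some $v\in H^{1/4}$. It starts from $y^0+2M$. At time $1/M$ it equals $y^M+2M$, where
\[
y^M=2Z^M_r/Z^M,\qquad Z^M(r)=G(1/M,2+r)+e^{-2Mr}G(1/M,2-r).
\]
As $M\to\infty$, the first term of $Z^M$ tends to $Z^1$ uniformly on $[0,1]$. The second
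is the boundary layer, and its $L^2(0,1)$ norm is $O(M^{-1/2})$. Thus $Z^M\to Z^1$ in
$L^2(0,1)$.

\medskip
\textbf{Dissipation.} Let $S$ be the Neumann heat semigroup on $(0,1)$. With zero
controls during a time $s$, the state $y^M$ becomes
\[
y^{M,s}=2\,\partial_r(S(s)Z^M)/S(s)Z^M .
\]
For fixed $s>0$, we have $S(s)Z^M\to S(s)Z^1$ in $H^1$ as $M\to\infty$. Also
$S(s)Z^1\to Z^1$ in $H^1$ as $s\to0$. The map $Z\mapsto2Z_r/Z$ is continuous from the
positive functions of $H^1(0,1)$ to $L^2$. We can therefore choose $s<\varepsilon/4$, and
then $M>4/\varepsilon$, so that $\|y^{M,s}-y^1\|_{L^2}<\varepsilon/2$.

\medskip
\textbf{Concatenation.} Apply in turn an impulse of size $2M$, the controls of the fast
motion, an impulse of size $-2M$, and zero controls for the time $s$. By
Lemma~\ref{kick} and (P2), the second impulse can be taken so short that the last two
steps send $y^M+2M$ to within $3\varepsilon/4$ of $y^1$. With this choice fixed, the same
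two facts allow us to take the first impulse so short that the total error is less than
$\varepsilon$. We also make both durations less than $\varepsilon/4$.
\end{proof}

\subsection{Approximate controllability at a given time}

\begin{proposition}\label{approx}
Let $t_0>0$, $\varepsilon>0$ and $y_0,y_*\in L^2(0,1)$. There are controls in
$L^2(0,t_0)\times H^{1/4}(0,t_0)$ such that $\|y(t_0)-y_*\|_{L^2}<\varepsilon$.
\end{proposition}

\begin{proof}
We may assume $y_*$ smooth. Lemma~\ref{fast} gives controls of duration $\theta<t_0/3$
that take $0$ to within $\varepsilon/2$ of $y_*$. By (P2), they take some ball
$\{\|y\|_{L^2}<\delta\}$ to within $\varepsilon$ of $y_*$.

Starting from $y_0$, use zero controls until $t_0/3$; the state is then smooth by (P3).
Enter the ball before $2t_0/3$, by Lemma~\ref{fast}. Use zero controls until
$t_0-\theta$, which does not increase the $L^2$ norm. Finish with the controls chosen
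first.
\end{proof}

\section{Parabolic stage and proof of the main result}\label{s.parabolic}

\subsection{Joining a smooth trajectory with smooth controls}

We use the following theorem of Fursikov and Imanuvilov~\cite{FI}. Let $I$ be a bounded
interval, $\omega\subset I$ a nonempty open set, and $p\in L^\infty((t_0,t_1)\times I)$.
There is $C>0$ with this property: for every $z_0\in L^2(I)$, there is $f$ supported in
$[t_0,t_1]\times\overline\omega$, with $\|f\|_{L^2}\le C\|z_0\|_{L^2}$, such that the
solution of
\begin{equation}\label{lin}
z_t=z_{rr}+pz+f,\qquad z|_{\partial I}=0,\qquad z(t_0)=z_0
\end{equation}
vanishes at time $t_1$.

\begin{proposition}\label{join}
Let $0<t_0<t_1<t_2$. Let $(\bar y,\bar u,\bar v)$ be a smooth solution of the first three
lines of~\eqref{B} on $[t_0,t_2]\times[0,1]$. For every $y_0\in L^2(0,1)$, there are
$u,v\in C^\infty[0,t_2]$ such that $(y,u,v)=(\bar y,\bar u,\bar v)$ on $[t_1,t_2]$.
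\end{proposition}

\begin{proof}
\textbf{Approaching the trajectory.} Extend $\bar u$ smoothly to $[0,t_2]$, and let
$\varepsilon\in(0,1)$. The set $\bar u+C_c^\infty(0,t_0)$ is dense in $L^2(0,t_0)$, and
$C^\infty[0,t_0]$ is dense in $H^{1/4}(0,t_0)$. By Proposition~\ref{approx} and (P2), there
are controls in these two sets with $\|y(t_0)-\bar y(t_0)\|_{L^2}<\varepsilon$. The
solution is smooth on $(0,t_0]\times[0,1]$. We put $u=\bar u$ after $t_0$, so that $u$ is
smooth on $[0,t_2]$.

\medskip
\textbf{Removing the error.} Let $\bar Z$ be the smooth positive function associated with
$\bar y$ by Lemma~\ref{CH}, normalized to equal $1$ at $(t,r)=(t_0,0)$. Let $z_0$ be the
Cole--Hopf transform of $y(t_0)$ minus $\bar Z(t_0)$. It is smooth on $[0,1]$, and
$\|z_0\|_{H^1}\le C\varepsilon$ with $C$ independent of $\varepsilon$. Extend it smoothly
to $[0,3]$, vanishing for $r\ge2$, with a bound of the same form. Then extend it evenly to
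$I=(-3,3)$.

Apply the quoted theorem with $p=\frac12\bar u(t)|r|$ and $\omega=\{2<|r|<3\}$. Taking
even parts, we may assume that $z$ and $f$ are even in $r$. Extend both by zero to
$[t_1,t_2]$. The $H^1$ energy estimate for~\eqref{lin} gives $\|z\|_Y\le C\varepsilon$.
Fix $\varepsilon$ so small that $Z=\bar Z+z$ is positive on $[t_0,t_2]\times[0,1]$. Since
$Z_r(t,0)=0$, Lemma~\ref{CH} shows that $y=2Z_r/Z$ continues the solution of~\eqref{B}
past $t_0$, with $v(t)=y(t,0)$. It equals $\bar y$ on $[t_1,t_2]$.

\medskip
\textbf{Smoothness of the boundary control.} For $0<r<2$, the functions $p$ and $z_0$ are
smooth and $f=0$. By local parabolic regularity, $z$ is smooth for $t_0\le t\le t_2$ and
$\frac12\le r\le\frac32$. So, near $x=0$, the solution $y$ is continuous across $t=t_0$
and smooth up to that line on each side. Burgers' equation expresses every one-sided
derivative $\partial_t^ly(t_0,0)$ in terms of $y(t_0,\cdot)$ and the derivatives of $u$
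at $t_0$. The two one-sided values therefore agree, and $v\in C^\infty[0,t_2]$.
\end{proof}

\subsection{Proofs of the theorem and of its corollaries}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{necessary}, with $h=0$, shows that (a) implies (b).

Assume (b). Take the trajectory of Proposition~\ref{terminal}, decrease $\tau$ so that
$\tau<T$, and translate it to $(T-\tau,T)$. Choose $T-\tau<t_0<t_1<t_2<T$.
Proposition~\ref{join} gives smooth controls on $[0,t_2]$ for which the solution starting
from $y_0$, together with its controls, agrees with this trajectory on $[t_1,t_2]$. Use
$(\bar u,\bar v)$ after $t_2$. The resulting pair is smooth on $[0,T)$ and belongs to
$\UU_n$. By uniqueness, $y(T)=y_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{examples}]
In (i), the function $\exp(\frac12\int_z^1y_T)$ belongs to $\HH_3$.

In (ii), we have $Z_T(x)=Ce^{bx}R(x)^{c/2}$ for some constants $C>0$ and $b\in\R$. This
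is entire when $c\in\{0,2,4,\dots\}$. Conversely, suppose that $Z_T$ is holomorphic in
$D$. The identity $y_T=-2Z_T'/Z_T$ then holds between meromorphic functions in $D$. At
$\frac12+i\delta\in D$, the left-hand side has residue $-c$. The right-hand side has
residue $-2l$, where $l\ge0$ is the order of vanishing of $Z_T$. So $c=2l$. The values
$c=0,1,2$ rule out convexity, and $c=\pm2$ rule out symmetry.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{third}]
By Proposition~\ref{necessary}, the state $y(T)$ satisfies condition (b) of
Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

The force $u$ plays two roles. Through large impulses, it removes the dependence of the
reachable set on the initial state and on the time. Near the final time, it moves the
wall through the fluid and so takes the place of the missing boundary control. Because
the final values of the heat equation are unchanged when the sides of the domain are
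tilted, this motion can be used without any smallness of the target.

Some questions are left open. For the class $L^\infty\times H^{1/4}$ appearing in the
theorem of~\cite{M14}, we only obtain that the reachable set lies between those of
$\UU_3$ and $\UU_1$. We give no estimate of the cost of the controls. Finally, the
argument depends on the Cole--Hopf transformation and on Galilean invariance, so it does
not extend as it stands to the fluxes of~\cite{Ro}.

\end{document}
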